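# No Meta-Solver Makes PSRO Polynomial under Worst-Case Oracle Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Space Response Oracles (PSRO) mixes its population once, at the root of the game. Extensive-Form Double Oracle (XDO) and its neural version NXDO mix at every information state. We prove that no meta-solver can make up for this difference when responses are approximate and their errors are worst-case within a given tolerance. On some perfect-information games with $N$ nodes and oracle error $N^{-\Omega(1)}$, every meta-solver needs $2^{N^{\Omega(1)}}$ responses, while XDO needs $O(N)$. Our main result is a separation that survives entropy regularization. For every fixed $L$ and large $d$, there is a game with $2L+3$ steps and $d$-bit actions in which, at oracle error $d^{-L/3}$, every meta-solver and temperature schedule needs $2^{\lfloor d^{1/(20L)}\rfloor}$ responses. NXDO needs two. We also determine the order of the error exponent that permits polynomially many responses, for fixed horizon $H\ge5$ and a fixed small target exploitability. Root mixing tolerates error $d^{-\Theta(H)}$. A method that switches policies at every step, both in play and during training, tolerates error of order $1/d$.

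## 1 Introduction

PSRO [8] solves a two-player zero-sum game by repeatedly training a response to a mixture of earlier responses. A *meta-solver* chooses the mixture, and one policy drawn from it plays the whole game. McAleer et al. [11] argued that this last feature is the weakness of PSRO. Their algorithms XDO and NXDO may change policy at every information state (infostate). They proved a linear iteration bound for XDO, and conjectured that better use of the population explains the advantage of NXDO in games with high-dimensional actions.

Existing lower bounds do not show that root mixing is at fault. Zhang and Sandholm [17] gave game trees on which double oracle takes exponentially many iterations, but changing the meta-solver solves those trees in linearly many [9]. Other hard games defeat every meta-solver, but they become easy once responses are randomly perturbed [3]. This leaves open whether a good meta-solver, perhaps combined with the entropy bonus that reinforcement learning (RL) already uses, makes mixing below the root unnecessary.

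We show that it does not, if all we know about the oracle is that it nearly maximizes its training objective. Our lower bounds allow the meta-solver to know the game and the oracle, and to use unlimited computation.

The regularized case is the difficult one. An accurate response with an entropy bonus is almost uniquely determined in the situations it meets in training. The oracle cannot break ties adversarially, and is free only on rare events. We construct a game in which behavior on rare events steers later responses, so that the one decision that matters stays rare against every root mixture.

Our contributions are as follows:

- With plain approximate responses, every meta-solver can need $2^{N^{\Omega(1)}}$ calls on a tree of $N$ nodes (Theorem 1).
- With entropy-regularized responses and any fixed inverse-polynomial error, every meta-solver can need $2^{d^{\Omega(1)}}$ calls on a game of constant horizon with $d$-bit actions. NXDO solves the same game with two calls (Theorem 2).
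- For a fixed horizon, the tolerable error is $d^{-\Theta(H)}$ for root mixing and about $1/d$ for methods that can switch policies, including during training (Corollary 1).

## 2 Background

### 2.1 Extensive-Form Games

We consider finite two-player games with perfect recall. Payoffs satisfy $u_1,u_2\in[0,1]$ and $u_1+u_2=1$, and $v_i$ denotes expected payoff. A **policy** maps infostates to action distributions. A **root mixture** draws one policy privately before play and follows it throughout. The **exploitability** of a pair $\mu=(\mu_1,\mu_2)$ is

$$e(\mu)=\max_{\pi_1}v_1(\pi_1,\mu_2)+\max_{\pi_2}v_2(\mu_1,\pi_2)-1 .$$

In an **$\epsilon$-Nash equilibrium** ($\epsilon$-NE), neither player gains more than $\epsilon$ by deviating.

An **$(H,d)$-game** has $H$ steps. At each step both players choose actions in $\{0,1\}^d$, and chance then draws the next state and the observations. The numbers of states and observations are arbitrary. Turn-taking and early endings are modeled by ignoring actions. A continuous action with $D$ coordinates, each stored in $r$ bits, corresponds to $d=rD$.

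### 2.2 Response Oracles

For a **temperature** $\tau\ge0$, the training objective of player $i$ against an opponent $\mu$ is

$$J(\pi;\mu)=\mathbb E\Big[u_i-\tau\sum_{h=1}^H \mathrm{KL}\big(\pi(\cdot\mid s_h)\,\|\,\mathrm{unif}\big)\Big],$$

where $s_h$ is the player's infostate at step $h$. Up to a constant, this is the payoff plus the usual entropy bonus. It is linear in the mixture $\mu$, and each KL term lies in $[0,d\ln2]$.

An oracle has **error $\delta$** if it always returns a policy whose objective is within $\delta$ of the maximum. For $\tau=0$ this is the approximate best-response oracle of [11].

We use standard facts about regularized dynamic programming [6]. For an infostate $s$ at step $h$, let $Q(s,a)$ be the largest conditional expectation, given $s$ and $a$, of $u_i$ minus the KL costs after step $h$. Uniform play has no KL cost, so $Q\in[0,1]$. For $\tau>0$, the **exact response** is

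$$\hat\pi(a\mid s)\propto e^{Q(s,a)/\tau},\qquad\text{so that}\qquad \hat\pi(a\mid s)\le 2^{-d}e^{1/\tau}. \tag{1}$$

We take it to be uniform at infostates that cannot occur against $\mu$. Every policy $\pi$ satisfies

$$J(\hat\pi;\mu)-J(\pi;\mu)=\tau\,\mathbb E_{\pi,\mu}\sum_h \mathrm{KL}\big(\pi(\cdot\mid s_h)\,\|\,\hat\pi(\cdot\mid s_h)\big). \tag{2}$$

To see this, put $V(s)=\tau\ln\mathbb E_{a\sim\mathrm{unif}}e^{Q(s,a)/\tau}$ and telescope the identity $\mathbb E_\pi Q-\tau\mathrm{KL}(\pi\|\mathrm{unif})=V-\tau\mathrm{KL}(\pi\|\hat\pi)$. The same argument applies from any later step onward.

### 2.3 Population Methods

A **root-mixing method** starts with the uniform policy in each player's population. In each call it chooses a player, a temperature $\tau\ge0$, and a root mixture of the opposing population. The oracle's response joins the chosen player's population. The output is a pair of root mixtures. All choices may be made by any rule, so this class contains PSRO with every meta-solver.

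A **switching method** may also build strategies by selecting, at each infostate, which population policy acts. These are the strategies of the NXDO restricted game. It may use them as opponents and as outputs. It may also use them as **roll-ins**: the strategy plays the learner's first $h-1$ steps, and the oracle optimizes the remaining steps, with KL costs counted from step $h$.

NXDO is a switching method without roll-ins. It repeatedly solves its restricted game and adds a response to the solution for each player.

## 3 Related Work

**Lower bounds.** PSRO descends from double oracle [12]. The lower bound of Zhang and Sandholm [17] for zero-sum trees relies on adversarial selection among restricted equilibria. Li and Huang [9] show that meta-solvers with full support and small restricted gaps escape it.

Li and Huang also show that on the bigger-number games of [17], every meta-solver needs a number of rounds linear in the number of strategies. Written as trees, those games are at least as large as this bound. Dziwoki and Horčík [3] solve them in logarithmically many expected rounds with perturbed responses. Theorem 1 combines the bigger-number idea with a communication protocol of Nisan [14]. To our knowledge, no earlier result separates all meta-solvers from XDO, or from NXDO with regularized responses.

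**Regularized learning.** Entropy-regularized responses go back to smooth fictitious play [5], and our upper bounds use the be-the-leader argument [7]. Liu et al. [10] study regularizers weighted by the reach of both players, as ours is, and update early decisions more slowly than late ones. Their guarantees, and the dilated-entropy guarantees of Fan et al. [4], depend on the size of the tree.

**Other ingredients.** Summarizing a distribution by its heavy dyadic intervals is an idea from streaming algorithms [2, 15]. Training from a prescribed distribution at a later step is familiar from policy search by dynamic programming [1]. The potential in the proof of Theorem 4 is related to coverability arguments in RL [16].

## 4 Root Mixing with Plain Responses

We begin in the tabular setting of XDO, where $\tau=0$ and responses are pure strategies.

**Theorem 1.** *There is a constant $C$ with the following property. For all $n\ge2$ and $\delta\in(0,1/4]$, there are a perfect-information game with chance, having $N\le(n/\delta)^C$ nodes, and a pure-strategy oracle of error $\delta$, such that every root-mixing method that uses $\tau=0$ and makes at most $2^n-2$ calls has exploitability at least $1-2\delta$.*

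All proofs are in Appendix A. Taking $\delta=1/n$ gives a lower bound of $2^{N^{\Omega(1)}}$ at error $N^{-\Omega(1)}$. With any pure-strategy oracle of the same error, XDO reaches a $(\delta+\epsilon)$-NE in $O(N)$ iterations if it solves its restricted games to accuracy $\epsilon$ [11, Propositions 1 and 3].

The oracle in Theorem 1 chooses one particular response among many that are almost equally good. An entropy bonus removes this freedom. By (2) and Pinsker's inequality, play against the training opponent is then within total variation distance $\sqrt{\delta/(2\tau)}$ of play under the exact response. A different construction is needed.

## 5 Root Mixing with Entropy-Regularized Responses

### 5.1 The Hard Instance

Fix $L\ge1$ and let $d$ be large. Set

$$n=\lfloor d^{1/(20L)}\rfloor,\qquad \gamma=\tfrac18d^{-1/3},\qquad \eta=\frac{\gamma}{2(n+1)},\qquad K=\Big\lceil\frac{n+1}{\eta}\Big\rceil,\qquad \theta_k=(8n^2)^{-k}.$$

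A **number** is an element of $\{0,\dots,2^n-1\}$. A **block** is a dyadic interval of numbers, that is, a set $\{r2^\ell,\dots,(r+1)2^\ell-1\}$ with $0\le\ell\le n$. There are $2^{n+1}-1$ blocks, and each number lies in $n+1$ of them.

A **sketch** is a list of $K$ slots, each empty or holding a block. Sketches correspond bijectively to strings of $b=K(n+1)=O(n^3d^{1/3})$ bits, and $b\le d$ for large $d$. The **frontier** $f(a)$ of a sketch $a$ is the largest left endpoint of its blocks, or $-1$ if it has none. Its **score** against a number $j$ is

$$g(a,j)=\#\{\text{distinct blocks of }a\text{ containing }j\}-\eta\cdot\#\{\text{nonempty slots of }a\}.$$

The **sketch game** has $2L+3$ steps.

1. *Entry.* The players move simultaneously. One designated action *enters*, and all others stay out. If exactly one player enters, that player receives 1. If neither enters, both receive $1/2$. Play continues only if both enter.
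2. *Levels $k=1,\dots,L$.* Player 2 announces a sketch $a_k$, given by the first $b$ bits of its action. Player 1 then either *names* a number, using one of $2^n$ designated actions, or *waits*, using any other action. Naming a number ends the game.
3. *Final decision.* If player 1 has always waited, player 2 either *resigns*, using one designated action, or *calls*, using any other. After a call, the first $n$ bits of player 1's next action name a number.

Player 2 receives 0 if it resigns. If $j$ is named after $k$ sketches, it receives

$$u_2=\tfrac12+\sum_{r=1}^k\theta_r\,g(a_r,j).$$

Player 1 observes the sketches and the call. Both players observe whether the game is over, and they observe nothing else.

Since $|g|\le2n$, for every $k\ge0$ we have

$$\sum_{r>k}\theta_r\,|g(a_r,j)|\le\frac{\theta_k}{2n}. \tag{3}$$

In particular, the scores total at most $1/(2n)$ in absolute value. Playing well is therefore simple: enter and do not resign.

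### 5.2 Theoretical Considerations

**Theorem 2.** *Fix $L\ge1$, let $d$ be sufficiently large in terms of $L$, and put $\delta=d^{-L/3}$. The following hold in the sketch game.*

*(a) There is an oracle of error $\delta$ under which every root-mixing method that makes fewer than $2^n$ calls has exploitability at least $\frac12-2^{-d}$.*

*(b) Run NXDO from the uniform policies, with $\tau\le1/(nd)$ and any oracle of error $\delta$. After one response for each player, every $\epsilon$-NE of the restricted game has exploitability at most $4\epsilon+O(1/n)$ in the full game.*

For any constant $c>0$, the choice $L=\lceil3c\rceil$ gives a constant horizon and an oracle of error at most $d^{-c}$.

**How errors sustain themselves.** Player 1's response at call $t$ waits on every sketch with frontier below $t$. These are the only sketches it meets in training, apart from negligible events. On any other sketch it names $t$.

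A root mixture of these responses presents player 2 with a distribution over numbers. Whatever that distribution is, the best sketches have a frontier that covers all but a $\gamma$ fraction of it, without passing its largest number. If player 1 waits, player 2 repeats the process with the conditional distribution.

The final decision is thus reached with probability at most $\gamma^L$, and the oracle can afford to resign there. No frontier passes the newest number, so the next response of player 1 can continue the pattern.

**Why other temperatures do not help.** A high temperature would spread player 2 over all sketches. But entering requires one action out of $2^d$, and at such a temperature player 2 almost never enters.

**Why NXDO escapes.** The first responses enter, and the uniform policies play the rest of the game well. A single switch combines them.

## 6 Stepwise Fictitious Play

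Theorem 2(b) concerns one game. We now give a switching method that tolerates error of order $1/d$ in every game of fixed horizon. It runs smooth fictitious play on one step at a time, with the earlier steps frozen.

Below, $\sigma=(\sigma_1,\sigma_2)$ specifies both players' behavior before step $h$, and $\sigma+p$ appends rules $p$ for step $h$. A list of policy pairs defines a uniform root mixture for each player.

> **Algorithm 1: Solve$(h,\sigma)$**
>
> 1. If $h=H+1$, return the one-element list $(\sigma)$.
> 2. For $t=1,\dots,T$:
>    - If $t=1$, let $p_1^t,p_2^t$ be uniform. Otherwise, for each player $i$, request a response with roll-in $\sigma_i$ against the opponent's mixture in $D_1,\dots,D_{t-1}$. Let $p_i^t$ be its rule at step $h$.
>    - Set $D_t=\text{Solve}(h+1,\sigma+p^t)$.
> 3. Return the concatenation of $D_1,\dots,D_T$.

**Theorem 3.** *Let $\epsilon\in(0,1)$ and $\tau=\epsilon/(4Hd)$. Suppose that*

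$$\delta\le\frac{\epsilon^3}{128H^3d}\qquad\text{and}\qquad\frac{T}{1+\ln T}\ge\frac{32H^2d}{\epsilon^2}.$$

*In every $(H,d)$-game, with any oracle of error $\delta$ that accepts roll-ins, Solve$(1,\varnothing)$ makes fewer than $2T^H$ calls and has exploitability at most $\epsilon$.*

**Tightness of the guarantees.** Root mixing also succeeds once the oracle is accurate enough. The horizon in Theorem 2 must therefore grow linearly with the error exponent.

**Theorem 4.** *Let $\epsilon\in(0,1)$ and $\tau=\epsilon/(4Hd)$. Suppose that*

$$T\ge\frac2\epsilon\Big(\frac{3(1+\ln T)}{\tau}\Big)^H\qquad\text{and}\qquad\delta\le\frac{\tau}{2T^3}.$$

*In every $(H,d)$-game, with any oracle of error $\delta$, PSRO with the uniform meta-solver and simultaneous updates has exploitability at most $\epsilon$ when each population has $T$ members.*

Switching, in turn, cannot tolerate error much larger than $1/d$.

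**Proposition 1.** *For large $d$ and $1\le m\le d/2$, there are a $(1,d)$-game and an oracle of error $4m/d$ under which every switching method that makes at most $2^m-2$ calls has exploitability at least $1-2^{1-d/2}$.*

Fix $H$ and $\epsilon$. A class of methods **tolerates** error $\delta(d)$ if one of its members reaches exploitability $\epsilon$ with polynomially many calls in $d$, for all large $d$, all $(H,d)$-games, and all oracles of that error.

**Corollary 1.** *Fix $H\ge5$ and $\epsilon\in(0,1/4]$.*

- *Root-mixing methods tolerate error $d^{-3H-2}$ but not $d^{-(H-4)/6}$.*
- *Switching methods tolerate error $\epsilon^3/(128H^3d)$ but not $d^{-1+\alpha}$, for any $\alpha\in(0,1)$.*

## 7 Conclusion

Under worst-case oracle error, the design of the meta-solver cannot replace mixing below the root. This holds for plain responses as a function of tree size, and for entropy-regularized responses as a function of action dimension.

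The lower bounds choose the errors adversarially, and we do not claim that a particular RL algorithm makes them. They allow one temperature per call and do not cover other training objectives, such as diversity bonuses. Theorem 3 uses roll-ins, so it is not a general guarantee for NXDO as published. We leave open whether roll-ins can be avoided, and what the exact exponent is for root mixing.

## References

[1] J. A. Bagnell, S. Kakade, A. Ng, and J. Schneider. Policy search by dynamic programming. *NIPS*, 2003.

[2] G. Cormode, F. Korn, S. Muthukrishnan, and D. Srivastava. Finding hierarchical heavy hitters in data streams. *VLDB*, 2003.

[3] A. Dziwoki and R. Horčík. Perturbing best responses in zero-sum games. 2026.

[4] Z. Fan, C. Kroer, and G. Farina. On the optimality of dilated entropy and lower bounds for online learning in extensive-form games. *NeurIPS*, 2024.

[5] D. Fudenberg and D. Levine. Consistency and cautious fictitious play. *Journal of Economic Dynamics and Control*, 1995.

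[6] M. Geist, B. Scherrer, and O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.

[7] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

[8] M. Lanctot et al. A unified game-theoretic approach to multiagent reinforcement learning. *NIPS*, 2017.

[9] B. Li and L. Huang. Interior meta-solvers break an exponential double oracle barrier. arXiv:2612.39194, 2026.

[10] M. Liu, G. Farina, and A. Ozdaglar. A policy-gradient approach to solving imperfect-information games with best-iterate convergence. arXiv:2408.00751, 2024.

[11] S. McAleer, J. Lanier, K. A. Wang, P. Baldi, and R. Fox. XDO: A double oracle algorithm for extensive-form games. *NeurIPS*, 2021.

[12] H. B. McMahan, G. Gordon, and A. Blum. Planning in the presence of cost functions controlled by an adversary. *ICML*, 2003.

[13] I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 1991.

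[14] N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, 1993.

[15] N. Shrivastava, C. Buragohain, D. Agrawal, and S. Suri. Medians and beyond: New aggregation techniques for sensor networks. *SenSys*, 2004.

[16] T. Xie, D. Foster, Y. Bai, N. Jiang, and S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

[17] B. H. Zhang and T. Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. arXiv:2405.06797, 2024.

## A Proofs

We write $\mathrm{TV}$ for total variation distance.

### A.1 Proof of Theorem 1

We use two published results.

- Two parties holding $n$-bit integers can decide whether the first is larger by exchanging $O(\log(n/\delta))$ bits, using public randomness, with error at most $\delta/2$ on every input [14].
- A public-coin protocol on $n$-bit inputs can be replaced by a uniform choice among $O(n/\delta^2)$ of its deterministic protocols, increasing the error by at most $\delta/2$ [13].

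The game is as follows. Each player in turn picks one of $\lceil1/\delta\rceil$ actions, all but one of which lose immediately. Chance then publicly selects one of the deterministic protocols. The players walk down its tree, with the speaker at each node freely choosing the next bit. Player 1 wins if the leaf declares the first integer larger, and player 2 wins otherwise. The game has $(n/\delta)^{O(1)}$ nodes.

For $0\le t<2^n$, let $\pi_i^t$ take the safe first action and then follow the protocol with input $t$. It wins with probability at least $1-\delta$ against the uniform policy, and against $\pi_{-i}^j$ for every $j<t$.

The oracle answers call $t$ with $\pi_i^t$. Payoffs are at most 1, so its error against every available root mixture is at most $\delta$. After at most $2^n-2$ calls, each player can earn at least $1-\delta$ against the output by playing $\pi_i^{2^n-1}$. ∎

### A.2 Near-Optimal Sketches

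Let $w$ be a distribution over numbers. For a sketch $a$, put

$$F(a)=\mathbb E_{j\sim w}\,g(a,j),\qquad \lambda(a)=w(\{j:j>f(a)\}).$$

Call $a$ **good for $w$** if $f(a)\le\max\operatorname{supp}w$ and $\lambda(a)\le\gamma$.

**Lemma 1.** *Suppose that $|q(a)-F(a)|\le\lambda(a)/(2n)$ for all sketches $a$. Then every sketch that is not good satisfies $q(a)\le\max q-\eta/2$.*

*Proof.* Let $F^*=\sum_B(w(B)-\eta)_+$, where the sum is over all blocks. Since $\sum_Bw(B)=n+1$, at most $K$ blocks have $w(B)>\eta$. A sketch $a^*$ that lists exactly these blocks, once each, has $F(a^*)=F^*$.

Repeating a block only lowers $F$. Hence every sketch satisfies

$$F^*-F(a)\ge\sum_{B\notin a}(w(B)-\eta)_++\sum_{B\in a}(\eta-w(B))_+ . \tag{4}$$

The numbers above $f(a)$ form a disjoint union of at most $n$ blocks. None of these is in $a$, because each starts after $f(a)$. Thus (4) gives

$$F^*-F(a)\ge\lambda(a)-n\eta. \tag{5}$$

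In particular $\lambda(a^*)\le n\eta$, so $q(a^*)\ge F^*-\eta/2$.

Suppose that $f(a)>\max\operatorname{supp}w$. Then $\lambda(a)=0$ and $a$ contains a block of weight zero. By (4), $q(a)=F(a)\le F^*-\eta$.

Suppose instead that $\lambda(a)>\gamma=2(n+1)\eta$. By (5),

$$q(a)\le F^*+n\eta-\lambda(a)/2<F^*-\eta .\qquad∎$$

### A.3 Proof of Theorem 2(a)

Call a quantity *negligible* if it is at most $\exp(-d^{\Omega(1)})$, with constants depending only on $L$. All policies below play uniformly whenever their action is ignored.

**The invariant.** At call $t$, where $1\le t<2^n$, the oracle returns either the uniform policy or a policy of the following kind.

- *Player 1: a policy with number $t$.* After a sketch with frontier below $t$, it plays uniformly among the waiting actions. After any other sketch, and after a call, it names $t$.
- *Player 2: a resigning policy.* At all of its infostates it announces only sketches with frontier below $t$. It always resigns at the final decision.

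In both cases we specify the behavior after both players enter. The first-step rule is then chosen to maximize $J$ given that behavior. The total loss in $J$ is at most the loss incurred by keeping the first-step rule of an optimal policy. In particular, it is at most the loss conditional on both players entering.

We show by induction on $t$ that the invariant can be kept with error $\delta$.

**Two reductions.** First suppose that $\tau\ge1/\delta$. Let $z$ be the total variation distance between play under a policy $\pi$ and play under the uniform policy. The chain rule for KL and Pinsker's inequality give

$$J(\pi;\mu)-J(\mathrm{unif};\mu)\le z-2\tau z^2\le\frac1{8\tau}\le\delta.$$

The oracle therefore returns the uniform policy. From now on, $\tau<d^{L/3}$.

Second, replace each uniform policy in the query by one that is conditioned never to enter. This changes the objective of every response by at most $2^{-d}(1+\tau Hd)$, which is negligible. It suffices to answer the modified query with error $\delta/2$ plus a negligible amount. In the modified query, every opposing policy that can enter is numbered or resigning.

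**Calls for player 1.** Every opposing policy that enters announces frontiers below $t$ and then resigns. Conditional on both entering, the policy with number $t$ always waits and earns 1. Its KL cost is $-\tau L\ln(1-2^{n-d})$, which is negligible. No continuation has value above 1, so the error is negligible.

**Calls for player 2 with $\tau>4/d$.** By (1), the exact response enters with probability at most $2^{-d}e^{d/4}$. Replace its later behavior by empty sketches and resignation. This loses at most $2^{-d}e^{d/4}(1+\tau Hd)$, which is negligible.

**Calls for player 2 with $\tau\le4/d$.** If the opponent never enters, empty sketches and resignation lose nothing. Otherwise, condition on both players entering. The opponent then has a random number $j<t$.

Consider an auxiliary problem in which resignation is treated as a call. Its payoffs are at least the true payoffs, so its optimum bounds the true optimum from above. In this problem $j$ is always named eventually. Player 2 therefore receives $\frac12$ plus $\theta_kg(a_k,j)$ for every level $k$ that is reached. Level $k$ is reached exactly when $j$ exceeds all earlier frontiers.

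Take an infostate at level $k$ that can occur against this opponent, and let $w$ be the posterior of $j$ there. The expected scores of earlier sketches do not depend on the present or future actions. Hence the action value of a sketch $a$ has the form

$$Q(a)=\text{const}+\theta_kF(a)+\lambda(a)U(a).$$

Here $U(a)$ is the optimal expected sum of later scores minus later KL costs, given that player 1 waits. Set $U(a)=0$ if $\lambda(a)=0$.

By (3), $|U(a)|\le\theta_k/(2n)$. The upper bound holds because KL costs are nonnegative, and the lower bound holds because uniform play has no KL cost. Lemma 1, applied to $q=F+\lambda U/\theta_k$, shows that every sketch that is not good has action value at least $\theta_k\eta/2$ below the maximum.

If $\tau=0$, an optimal policy uses only good sketches. If $\tau>0$, note that each of the $2^b$ sketches is encoded by equally many actions. The exact response in the auxiliary problem therefore gives the sketches that are not good a total probability of at most

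$$\xi=2^b\exp(-\theta_L\eta d/8).$$

We have $b=O(n^3d^{1/3})$. Since $n^{2L+4}\le d^{3/10}$, we also have

$$\theta_L\eta d=\Omega\big(d^{2/3}n^{-2L-1}\big)=\Omega\big(n^3d^{1/3+1/30}\big).$$

Thus $\xi$ is negligible.

The oracle follows this optimal auxiliary policy, conditioned at each level on announcing a good sketch. By (2), the conditioning costs at most $-\tau L\ln(1-\xi)$, which is negligible. At levels that cannot occur against the queried opponent, it announces the empty sketch. All of its frontiers are below $t$.

At each level, player 1 now waits with conditional probability at most $\gamma$. The final decision is therefore reached with probability at most $\gamma^L$. The oracle resigns there. Compared with uniform play in the auxiliary problem, this loses at most 1 in payoff and $\tau d\ln2<3$ in KL cost. The resulting loss is at most $4\gamma^L\le\delta/2$. This completes the induction.

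**Exploitability.** Player 2 can guarantee $1/2$ by entering, announcing empty sketches, and calling. If player 1 enters and always waits, it earns 1 against every resigning policy, and at least $1-2^{-d}$ against the uniform policy. Every pair of root mixtures thus has exploitability at least $\frac12-2^{-d}$. ∎

### A.4 Proof of Theorem 2(b)

The first responses are trained against the uniform policy. Entering and then playing uniformly has objective at least $1-2^{-d}-\tau d$. A policy that stays out with probability $p$ has objective at most $1-p/2$. Each first response therefore stays out with probability at most

$$2(\delta+\tau d+2^{-d})=O(1/n).$$

Let $\sigma_i$ follow that response at step 1 and the uniform policy afterward. It belongs to the restricted game. Except with probability $O(1/n)$, the strategy $\sigma_1$ enters and always waits, and $\sigma_2$ enters and does not resign. By (3), each $\sigma_i$ guarantees $\frac12-O(1/n)$.

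Let $\pi$ be an $\epsilon$-NE of the restricted game. Deviation to $\sigma_i$ shows that $v_i(\pi)\ge\frac12-\epsilon-O(1/n)$. The opponent gains at most $\epsilon$ by deviating, so $\pi_i$ earns at least $\frac12-2\epsilon-O(1/n)$ against $\sigma_{-i}$.

Let $p_1$ be the probability that $\pi_1$ stays out. Let $p_2$ be the probability that $\pi_2$ stays out or resigns against an opponent who enters and always waits. Then $\pi_i$ earns at most $(1-p_i)/2+O(1/n)$ against $\sigma_{-i}$. Hence $p_i\le4\epsilon+O(1/n)$.

Against any opponent, $\pi_i$ earns at least $(1-p_i)(\frac12-\frac1{2n})$. For player 2 this uses the fact that it observes only whether the game is over, so no opponent makes it resign more often than one who enters and always waits. Therefore

$$e(\pi)\le\frac{p_1+p_2}2+\frac1n\le4\epsilon+O(1/n).\qquad∎$$

### A.5 Stability of Exact Responses

**Lemma 2.** *Suppose that $0<\tau\le1/(Hd)$. Let $\mu'$ be a root mixture of $\mu$ and $\nu$. Let $s$ be an infostate that can occur against $\mu'$, and let $\omega(s)$ be the posterior probability of $\nu$ there. The exact responses to $\mu$ and $\mu'$ differ at $s$ by at most $\omega(s)/\tau$ in total variation.*

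*Proof.* The claim is trivial if $\omega(s)=1$. Otherwise, fix an action and a continuation policy. Its regularized return lies in $[-1,1]$. Its conditional value against $\mu'$ is the average of its conditional values against $\mu$ and $\nu$, with weights $1-\omega(s)$ and $\omega(s)$. Maximizing over continuations gives $|Q_{\mu'}(s,a)-Q_\mu(s,a)|\le2\omega(s)$.

When the logits of a softmax move along a vector $\phi$, the distribution moves at speed $\frac12\mathbb E|\phi-\mathbb E\phi|\le\frac12\|\phi\|_\infty$ in total variation. Integrate this with $\phi=(Q_{\mu'}-Q_\mu)/\tau$. ∎

### A.6 Proof of Theorem 3

Let $W_{i,h}(\sigma_i;\mu)$ be player $i$'s optimal objective against $\mu$ with roll-in $\sigma_i$, counting KL costs from step $h$. Put

$$\beta=\frac{1+\ln T}{\tau T}+\sqrt{\frac\delta{2\tau}} .$$

The hypotheses give $\beta\le\epsilon/(4H)$. We prove by backward induction that the mixtures $\mu$ returned by Solve$(h,\sigma)$ satisfy

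$$\sum_iW_{i,h}(\sigma_i;\mu_{-i})\le1+2\beta(H+1-h). \tag{6}$$

At $h=H+1$, the left side is $v_1(\sigma)+v_2(\sigma)=1$.

For the inductive step, fix $i$ and let $\nu_t$ be the opponent's mixture in $D_t$. Let $\Phi_t$ be the maximum of $\sum_{j\le t}J(\pi;\nu_j)$ over policies with roll-in $\sigma_i$, with $\Phi_0=0$. Let $\hat\pi^{t+1}$ be the exact response that attains it, and let $\hat p^{t+1}$ be its rule at step $h$. Take $\hat p^1$ to be uniform. Dropping the KL cost at step $h$ gives

$$\Phi_t-\Phi_{t-1}\le J(\hat\pi^{t+1};\nu_t)\le W_{i,h+1}(\sigma_i+\hat p^{t+1};\nu_t). \tag{7}$$

All policies in these lists follow $\sigma$ before step $h$. The law of the step-$h$ infostate $s$ is therefore the same for all of them. By perfect recall,

$$W_{i,h+1}(\sigma_i+p;\nu_t)=\mathbb E_s\sum_ap(a\mid s)\,Q_{\nu_t}(s,a),\qquad Q_{\nu_t}\in[0,1].$$

Replacing $\hat p^{t+1}$ by $p_i^t$ in (7) thus changes its right side by at most

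$$\mathbb E_s\mathrm{TV}(p_i^t,\hat p^t)+\mathbb E_s\mathrm{TV}(\hat p^t,\hat p^{t+1})\le\sqrt{\frac\delta{2\tau}}+\frac1{\tau t}.$$

The first bound follows from (2) and the inequalities of Pinsker and Jensen. The second is Lemma 2, since the posterior of $\nu_t$ at $s$ is exactly $1/t$. Both are trivial for $t=1$.

Summing over $t$ and dividing by $T$ gives

$$W_{i,h}(\sigma_i;\mu_{-i})\le\frac1T\sum_tW_{i,h+1}(\sigma_i+p_i^t;\nu_t)+\beta .$$

Add the two players' inequalities and apply the induction hypothesis to each $D_t$. This proves (6).

Each player's KL cost is at most $\tau Hd$. At $h=1$ we obtain $e(\mu)\le2\tau Hd+2H\beta\le\epsilon$. The number of calls is $2(T-1)(1+T+\dots+T^{H-1})<2T^H$. ∎

### A.7 Proof of Theorem 4

Let $x^1,y^1$ be uniform. Let $x^{t+1}$ be the oracle's response to the average of $y^1,\dots,y^t$, and let $\hat x^{t+1}$ be the exact response. Put $\hat x^1=x^1$, and define $y^{t+1}$ symmetrically. The responses with index $T+1$ are used only in the analysis. Write $\ell=1+\ln T$ and $\zeta=\sqrt{T\delta/(2\tau)}\le1/(2T)$.

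**A measure of movement.** Let $Z_h$ be the set of histories after $h$ complete steps. For $z\in Z_h$, let $c(z)$, $x^t(z)$ and $y^t(z)$ be the products of the probabilities contributed by chance and by the two players. Define the rectangle

$$R^t(z)=[0,x^t(z)]\times[0,y^t(z)].$$

Writing $|\cdot|$ for area, we have $\sum_{z\in Z_h}c(z)|R^t(z)|=1$. Put

$$\Delta_h(t)=\sum_{z\in Z_h}c\,|R^{t+1}\setminus R^t|=1-\sum_{z\in Z_h}c\,|R^t\cap R^{t+1}|,\qquad C_h=1+\sum_{t=1}^T\Delta_h(t).$$

Then $C_0=1$. We show that $C_h\le(3\ell/\tau)\,C_{h-1}$.

Using $\min(xp,x'p')\ge\min(x,x')\min(p,p')$ and summing over the actions at step $h$ gives

$$\Delta_h(t)\le\Delta_{h-1}(t)+\sum_{z\in Z_{h-1}}c\,|R^t\cap R^{t+1}|\,\big[\mathrm{TV}(x^t,x^{t+1})+\mathrm{TV}(y^t,y^{t+1})\big].$$

The distances are between action distributions at the infostates determined by $z$. Split player 1's distance along $x^t,\hat x^t,\hat x^{t+1},x^{t+1}$. We bound the three resulting weighted sums.

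*From $\hat x^{t+1}$ to $x^{t+1}$.* We have $|R^t\cap R^{t+1}|\le x^{t+1}y^t$. The policy $y^t$ has weight $1/t$ in the query, so (2) bounds the expected KL divergence under $(x^{t+1},y^t)$ by $t\delta/\tau$. By Pinsker's and Jensen's inequalities, this sum is at most $\zeta$.

*From $x^t$ to $\hat x^t$.* This sum vanishes for $t=1$. For $t\ge2$, use

$$|R^t\cap R^{t+1}|\le|R^t|\le x^ty^{t-1}+|R^t\setminus R^{t-1}|.$$

The preceding argument then bounds the sum by $\zeta+\Delta_{h-1}(t-1)$.

*From $\hat x^t$ to $\hat x^{t+1}$.* Let $Y^t=\sum_{j\le t}y^j$. Lemma 2 bounds the distance at $s$ by $\omega(s)/\tau$, where

$$\omega(s)=\frac{\sum_{z\in s}c\,y^t}{\sum_{z\in s}c\,Y^t}.$$

For $t=1$ this bound is trivial. Now use $|R^t\cap R^{t+1}|\le x^ty^t$. Since $x^t(z)$ is constant on each infostate $s$, Cauchy–Schwarz within infostates bounds the sum by

$$\frac1\tau\sum_{z\in Z_{h-1}}c\,x^t\,\frac{(y^t)^2}{Y^t}. \tag{8}$$

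To sum (8) over $t$, fix $z$ and put $M_t(r)=\#\{j\le t:y^j\ge r\}$. Since $\int_0^\infty M_t=Y^t$, Cauchy–Schwarz gives

$$\frac{(y^t)^2}{Y^t}\le\int_0^{y^t}\frac{dr}{M_t(r)}.$$

Thus $x^t(y^t)^2/Y^t$ is at most the integral of $1/M_t(r)$ over the points $(r',r)\in R^t$. The $k$-th time a point lies in $R^t$, it has $M_t(r)\ge k$. Hence

$$\sum_{t\le T}x^t\frac{(y^t)^2}{Y^t}\le\ell\,\Big|\bigcup_{t\le T}R^t\Big|\le\ell\Big(|R^1|+\sum_{t<T}|R^{t+1}\setminus R^t|\Big).$$

The sum of (8) over $t$ is therefore at most $\ell C_{h-1}/\tau$.

Adding the three bounds for both players, and using $2T\zeta\le1$ and $\ell/\tau\ge3$, gives

$$C_h\le C_{h-1}+2\Big[2T\zeta+(C_{h-1}-1)+\frac{\ell}{\tau}C_{h-1}\Big]\le\frac{3\ell}{\tau}\,C_{h-1}.$$

It follows that $C_H\le(3\ell/\tau)^H\le\epsilon T/2$.

**From movement to exploitability.** Let $\Phi_t=\max_x\sum_{j\le t}J(x;y^j)$. The oracle guarantee gives

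$$\Phi_t\le\sum_{j\le t}J(x^{t+1};y^j)+t\delta\le\Phi_{t-1}+v_1(x^{t+1},y^t)+t\delta ,$$

and the same holds for player 2.

The laws of play under $(x^{t+1},y^t)$ and $(x^t,y^{t+1})$ both dominate the measure $c\,|R^t\cap R^{t+1}|$, which has mass $1-\Delta_H(t)$. Therefore

$$v_1(x^{t+1},y^t)+v_2(x^t,y^{t+1})\le1+\Delta_H(t).$$

Sum over $t$, divide by $T$, and remove the KL costs. Since $2T\delta\le1/T$, the exploitability is at most

$$2\tau Hd+\frac{C_H-1}{T}+2T\delta\le\frac\epsilon2+\frac{C_H}T\le\epsilon.\qquad∎$$

### A.8 Proof of Proposition 1

Designate $2^m$ actions as the integers $0,\dots,2^m-1$, and treat all other actions as $-1$. The larger integer wins, and ties pay $1/2$. Each player has one infostate, so switching is the same as root mixing.

Put $\delta=4m/d$. If $\tau\ge1/\delta$, the oracle returns the uniform policy, as in Appendix A.3. Otherwise, at call $t$, it takes an optimal response and moves all of its mass $p$ on the designated actions to the integer $t$.

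The integer $t$ beats every population policy with probability at least $1-2^{-d/2}$, so the payoff falls by at most $2^{-d/2}$. The KL cost rises by at most $\tau pm\ln2$. If $\tau\le4/d$, this is at most $\delta\ln2$. If $4/d<\tau<1/\delta$, then (1) gives $p\le2^{-d/2}e^{d/4}$, and the rise is exponentially small in $d$. In both cases the error is at most $\delta$ for large $d$.

After at most $2^m-2$ calls, the integer $2^m-1$ earns at least $1-2^{-d/2}$ against any mixture of either population. ∎

### A.9 Proof of Corollary 1

For fixed $H$ and $\epsilon$, Theorem 4 applies with $T=O((d\log d)^H)$. Then $\tau/(2T^3)\ge d^{-3H-2}$ for large $d$. Theorem 3 applies with $T=O(d\log d)$. This proves both positive claims.

For the negative claims, use Theorem 2(a) with $L=\lfloor(H-3)/2\rfloor\ge(H-4)/2$, and Proposition 1 with $m=\lfloor d^\alpha/4\rfloor$. Pad both games with ignored steps. In the padded one-step game, the oracle answers roll-in calls with uniform later play, which adds no new behavior at the only step that matters. ∎
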